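# Mutual Information Cannot Be Estimated Uniformly over Copulas: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding and Li (2013) compared mutual information (MI) and copula correlation (Ccor) over copula densities that are Lipschitz wherever they are small. They showed that MI has infinite minimax risk on this class, and that its rescaled version has minimax risk bounded away from zero, whereas Ccor can be estimated uniformly. We give a short proof of the lower bounds. One explicit perturbation preserves continuity, the marginals and the whole low-density region, while it sends MI to infinity. The triangle inequality then gives both bounds at every sample size. We also shorten the proof of the companion upper bound for Ccor and correct one of its constants.

## 1. INTRODUCTION

A dependence measure used to screen many pairs of variables should treat linear and nonlinear relationships alike. Reshef et al. (2011) called this property equitability. Kinney and Atwal (2014) formalized it and recommended mutual information. Ding and Li (2013) objected on statistical grounds: over a natural class of copulas, every estimator of MI has infinite worst-case risk, while a kernel estimator of Ccor converges uniformly. The comparison was pursued by Ding et al. (2017).

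Ding and Li derive their lower bound from the Hellinger modulus of continuity of Donoho and Liu (1991). They build a pair of piecewise constant densities, expand the Hellinger distance and the difference in MI, and retune the pair to treat the rescaled MI. These densities are discontinuous and have nonuniform marginals. Two repairs are therefore needed, a smoothing and a change of marginals, and the effect of each is only outlined.

Without the constraints of the class, results of this type have a familiar explanation: a sample usually misses a component of small probability. This idea goes back to Bahadur and Savage (1956), and Donoho (1988) developed it for functionals of a density. McAllester and Stratos (2020) used it to limit lower confidence bounds for MI. The argument closest to ours is that of Pichler, Piantanida and Koliander (2020). They give a short contamination proof for differential entropy over convex families, and sketch one for MI over unrestricted distributions. These results do not apply directly here, because the class of Ding and Li is not convex and demands continuity and uniform marginals.

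We use the same contamination idea, together with Ding and Li's idea of hiding a thin diagonal ridge where the density is already large. Modifying a copula on a rectangle is also a known device (Durante, Saminger-Platz and Sarkoci, 2009), as are grids of bumps in minimax lower bounds (Tsybakov, 2009). Our contribution is a perturbation that meets all the constraints at once. The resulting proof needs no Hellinger distance, no outside minimax theorem and no repairs.

Section 2 fixes the notation. Section 3 states the main theorem, on MI, and its companion on Ccor. Section 4 proves both, and Section 5 concludes. The supplemental Section 6 justifies two comments on the statements and is not used in the proofs.

## 2. COPULA DENSITIES AND DEPENDENCE MEASURES

### 2.1 The Measures

A copula density is a probability density $c$ on $\mathcal I^2=(0,1)^2$ with uniform marginals. Integrals are over $\mathcal I^2$ unless indicated otherwise. Put

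$$
MI(c)=\iint c\log c,\qquad MIcor(c)=\sqrt{1-e^{-2MI(c)}},
$$

$$
Ccor(c)=\frac12\iint|c-1|=\iint(1-c)_+ .
$$

The last equality holds because $\iint(c-1)=0$.

We observe an independent sample $(U_1,V_1),\dots,(U_n,V_n)$ from $c$, and write $E_c$ for expectation. An estimator is a real-valued measurable function of the sample.

### 2.2 The Class of Copulas

Fix $M>1$ and $M_1>0$. Following Ding and Li, let $\mathfrak C$ be the class of continuous copula densities such that

$$
|c(z)-c(z')|\le M_1\|z-z'\|\qquad\text{whenever } c(z)<M \text{ and } c(z')<M. \tag{1}
$$

Their standing convention is that $M$ is close to $1$ and $M_1$ is large. We need only the following consequence of it.

**Condition (A).** Some $c_0\in\mathfrak C$ with $MI(c_0)<\infty$ exceeds $M$ at some point.

Indeed, if $M-1<\theta\le\min(1,M_1/\sqrt8)$, we can take the Farlie–Gumbel–Morgenstern density

$$
c_0(u,v)=1+\theta(2u-1)(2v-1). \tag{2}
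$$

Its supremum is $1+\theta$, and its gradient has norm at most $\sqrt8\,\theta$.

Condition (A) also holds for every $M>1$ once $M_1\ge\sqrt2\,M(M+1)$. In that case take $c_0=1+p(u)p(v)/M$ with $p(u)=(M+1)u^M-1$, and note that $\int_0^1p=0$, $-1\le p\le M$ and $0\le p'\le M(M+1)$.

Some condition of this kind is necessary. If no member of $\mathfrak C$ exceeds $M$, then MI has a uniformly consistent estimator (Section 6.1).

## 3. STATISTICAL ERROR IN ESTIMATING THE MEASURES

### 3.1 The Mutual Information Has Infinite Minimax Risk

The main result is Theorem 1 of Ding and Li (2013), here with an explicit constant.

**Theorem 1.** *Let $c_0$ be as in Condition (A). For every $n\ge1$ and all estimators $\widehat{MI}_n$ and $\widehat{MIcor}_n$,*

$$
\sup_{c\in\mathfrak C}E_c\big|\widehat{MI}_n-MI(c)\big|=\infty,
$$

$$
\sup_{c\in\mathfrak C}E_c\big|\widehat{MIcor}_n-MIcor(c)\big|\ \ge\ a_2:=\frac{1-MIcor(c_0)}2>0 .
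$$

*Both statements remain true if the suprema are restricted to densities with finite MI.*

The proof is in Section 4.1. We lay a fine grid over a square on which $c_0>M$, take a small bump of mass from every cell, and pile the bumps of each row on its diagonal cell.

The constant is nearly optimal when $M$ is close to $1$. The density (2) has $MI(c_0)\le\iint c_0(c_0-1)=\theta^2/9$, so $MIcor(c_0)\le\sqrt{2MI(c_0)}\le\theta/2$. Letting $\theta$ decrease to $M-1$ gives the lower bound $1/2-(M-1)/4$, while the constant estimator $1/2$ has risk at most $1/2$. The constant displayed in the original proof is below $0.008$.

### 3.2 The Copula Correlation Can Be Estimated Uniformly

Let $K$ be a probability density supported in $[-1,1]$, with $\mu_2=\int K^2<\infty$. Define

$$
\hat c_n(u,v)=\frac1{nh^2}\sum_{i=1}^nK\Big(\frac{u-U_i}h\Big)K\Big(\frac{v-V_i}h\Big),
\qquad \widehat{Ccor}=\iint(1-\hat c_n)_+ .
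$$

**Theorem 2.** *For every $n\ge 1$ and $0<h<(M-1)/(\sqrt2M_1)$,*

$$
\sup_{c\in\mathfrak C}E_c\big|\widehat{Ccor}-Ccor(c)\big|\le(\sqrt2M_1+4)h+\frac{\mu_2}{\sqrt{nh^2}} . \tag{3}
$$

*In particular, the risk tends to zero if $h\to0$ and $nh^2\to\infty$, and it is $O(n^{-1/4})$ for $h=n^{-1/4}$.*

Theorem 2 of Ding and Li prints the bound $2\sqrt{M_1}\,h+2\mu_2/\sqrt{nh^2}+M_5/(nh^2)$. We follow their proof in taking $K\ge0$ and $\mu_2=\int K^2$, although their statement defines $\mu_2$ as the second moment of $K$.

The coefficient $2\sqrt{M_1}$ comes from a slip in squaring their bias bound $2M_1h$, and it is false for large $M_1$ (Section 6.2). For $M_1\ge7$, inequality (3) implies their bound with the corrected coefficient $2M_1$ and with $M_5=0$. It also accounts for the bias at the boundary of the square.

## 4. Proofs

### 4.1 Proof of Theorem 1.

By continuity, there is a closed square $Q\subset\mathcal I^2$, with sides parallel to the axes and area $|Q|>0$, such that $\min_Qc_0>M$. Take any $\varepsilon\in(0,1)$ with $c_0\ge M+\varepsilon$ on $Q$.

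Let $(s,t)\in[0,1]^2$ be the rescaled coordinates on $Q$. Cut $Q$ into $k\times k$ equal cells, and let $D_k$ be the union of the $k$ diagonal cells. Define

$$
c_k=c_0+\varepsilon\psi_k,\qquad
\psi_k=\begin{cases}(k\mathbf 1_{D_k}-1)\sin^2(\pi ks)\sin^2(\pi kt)&\text{on }Q,\\ 0&\text{off }Q.\end{cases}
$$

*First, $c_k\in\mathfrak C$.* The function $\psi_k$ is continuous, because the product of sines vanishes on the edges of every cell. All cells carry the same bump, and the coefficients in each row or column are $k-1$ once and $-1$ in the other $k-1$ places. Hence $\psi_k$ integrates to zero along every horizontal and vertical line, and $c_k$ has uniform marginals. Since $\psi_k\ge-1$, we have $c_k\ge M$ on $Q$, while $c_k=c_0$ off $Q$. So $c_k$ is nonnegative and inherits (1) from $c_0$.

*Second, $MI(c_k)\to\infty$.* Each $MI(c_k)$ is finite, since $c_k$ is bounded on $Q$. In each diagonal cell, consider the concentric square of half the side. There both squared sines are at least $1/2$, so $c_k\ge1+\varepsilon(k-1)/4\ge\varepsilon k/4$. These squares have total area $|Q|/(4k)$. Using $x\log x\ge-1$ elsewhere, we get, for $k\ge4/\varepsilon$,

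$$
MI(c_k)\ge\frac{\varepsilon|Q|}{16}\log\frac{\varepsilon k}4-1\longrightarrow\infty .
$$

*Finally, we compare risks.* Since $c_0\ge1$ on $Q$, we have $c_k\ge(1-\varepsilon)c_0$ everywhere. Multiplying over the $n$ observations gives $E_{c_0}W\le(1-\varepsilon)^{-n}E_{c_k}W$ for every statistic $W\ge0$.

Let $T$ be $MI$ or $MIcor$, let $\hat T$ be any estimator, and put $R=\sup_{k\ge0}E_{c_k}|\hat T-T(c_k)|$. By the triangle inequality,

$$
T(c_k)-T(c_0)\le E_{c_0}|\hat T-T(c_0)|+E_{c_0}|\hat T-T(c_k)|\le\big[1+(1-\varepsilon)^{-n}\big]R .
$$

Let $k\to\infty$. For $T=MI$, the left side tends to infinity, so $R=\infty$. For $T=MIcor$, it tends to $1-MIcor(c_0)=2a_2$. The worst-case risk is therefore at least $2a_2/[1+(1-\varepsilon)^{-n}]$, and letting $\varepsilon\to0$ gives $a_2$. $\qquad\blacksquare$

### 4.2 Proof of Theorem 2.

Fix $c\in\mathfrak C$ and put $\bar c=E_c\hat c_n\ge0$. The standard bound on the integrated variance (see Tsybakov, 2009, Chapter 1) needs no smoothness, so the high-density region requires no separate treatment. Namely,

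$$
\iint\operatorname{Var}\hat c_n\le\frac1{nh^4}\,E_c\iint_{\mathbb R^2}K^2\Big(\frac{u-U_1}h\Big)K^2\Big(\frac{v-V_1}h\Big)\,du\,dv=\frac{\mu_2^2}{nh^2}.
$$

Since $x\mapsto(1-x)_+$ is $1$-Lipschitz, the Cauchy–Schwarz inequality gives

$$
E_c\Big|\widehat{Ccor}-\iint(1-\bar c)_+\Big|\le E_c\iint|\hat c_n-\bar c|\le\frac{\mu_2}{\sqrt{nh^2}} . \tag{4}
$$

For the bias, note that $g=\min(c,M)$ is $M_1$-Lipschitz on all of $\mathcal I^2$. The only case to check is $c(z)<M\le c(z')$. Let $w$ be the first point of the segment from $z$ to $z'$ at which $c=M$. Then (1) and continuity give $M-c(z)\le M_1\|z-w\|\le M_1\|z-z'\|$.

Put $\delta=\sqrt2M_1h<M-1$. For $z\in(h,1-h)^2$, the value $\bar c(z)$ is an average of $c$ over a window on which $|g-g(z)|\le\delta$. There are two cases.

- If $c(z)\le1$, then $g<M$ on the window. So $c=g$ there, and $|\bar c(z)-c(z)|\le\delta$.
- If $c(z)>1$, then $c\ge g\ge1-\delta$ on the window. So $\bar c(z)\ge1-\delta$.

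In both cases $|(1-\bar c(z))_+-(1-c(z))_+|\le\delta$. The rest of $\mathcal I^2$ has area at most $4h$, and there this difference is at most $1$. Hence

$$
\Big|\iint(1-\bar c)_+-Ccor(c)\Big|\le\delta+4h .
$$

Adding (4) proves (3). $\qquad\blacksquare$

## 5. DISCUSSIONS AND CONCLUSIONS

The sequence $c_k$ shows the contrast between the two measures directly. Mass moves only where the density is above $1$, so $Ccor(c_k)=Ccor(c_0)$ for every $k$, while $MI(c_k)\to\infty$.

The proof of Theorem 1 never uses the form of (1), because neither the set $\{c<M\}$ nor the density on it is changed. The theorem therefore holds under any other restriction on the low-density region, including bounds on higher derivatives, provided that Condition (A) still holds.

The location of the perturbation matters, since mixing can bring a rough part of a density below $M$. For example, choose $Q$ so that $M<c_0<2M-1$ on it. Then $(c_k+1)/2$ is below $M$ on the off-diagonal cells, and violates (1) there for large $k$. Thus $\mathfrak C$ is not convex. Working inside $\{c_0>M\}$ is what lets the classical contamination argument go through.

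## 6. Supplemental Materials

### 6.1 Why Some Density Must Exceed $M$

Suppose that $c\le M$ for all $c\in\mathfrak C$. This happens, for instance, when $1+\sqrt2M_1<M$, since $\min(c,M)$ is $M_1$-Lipschitz and is at most $1$ somewhere.

Every $c\in\mathfrak C$ is then $M_1$-Lipschitz. Thus $|\bar c-c|$ is at most $\sqrt2M_1h$ on $(h,1-h)^2$ and at most $M$ elsewhere. With $\tilde c_n=\min(\hat c_n,M)$ and $h=n^{-1/4}$, inequality (4) gives

$$
\sup_{c\in\mathfrak C}E_c\iint|\tilde c_n-c|\longrightarrow0 .
$$

By uniform continuity, for each $\eta>0$ there is an $L$ such that $|x\log x-y\log y|\le\eta+L|x-y|$ on $[0,M]$. Hence $\iint\tilde c_n\log\tilde c_n$ estimates MI with worst-case risk tending to zero.

### 6.2 Why the Coefficient $2\sqrt{M_1}$ Must Be Changed

Take $K=1/2$ on $[-1,1]$, $h=1/m$ and $n=m^6$, where $m\ge M_1$ is an even integer. The function

$$
c(u,v)=1+\frac{M_1h}{\pi}\sin\frac{\pi u}h\,\sin\frac{\pi v}h
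$$

is an $M_1$-Lipschitz copula density with $Ccor(c)=2M_1h/\pi^3$. The kernel averages over a full period, so $\bar c=1$ on $(h,1-h)^2$ and $\iint(1-\bar c)_+\le4h$.

By (4), the risk at $c$ is at least $(2M_1/\pi^3-4)h-h^2/2$. The printed bound is $2\sqrt{M_1}\,h+O(h^2)$. For any fixed $M_1\ge2500$, it therefore fails once $m$ is large.
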